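\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\calx}{\mathcal{X}}
\newcommand{\caly}{\mathcal{Y}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\hch}[1]{\mathbin{{}_{#1}{\oplus}}}
\newcommand{\vch}[1]{\mathbin{{}_{#1}{\sqcup}}}
\newcommand{\refines}{\sqsubseteq_{\circ}}
\newcommand{\V}[1]{V_g[\pi\,\rangle\,#1]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Leakage Bounds for Channel Terms with Cascading: Exact Without Hidden Choice, Uncomputable With It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask what can be inferred about the leakage of a system from the way it is assembled. We consider terms built from unspecified finite channels by copying and discarding values, cascading, parallel composition, visible choice and hidden choice. The \emph{gap} from a term $s$ to a term $t$ is the supremum of the amount by which the $g$-vulnerability of $t$ exceeds that of $s$, over all finite secret sets, components, priors and $[0,1]$-valued gain functions. It is zero exactly when $t$ always refines $s$.

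When $s$ has no hidden choice, we compute the gap exactly, using a complete calculus of four rules. When $s$ may have $k$ hidden choices, we show that an algorithm can tell gap $0$ from gap greater than $c$ if, and only if, $c\geq 1-2^{-k}$. The impossibility holds already for the Bayes vulnerability of a uniform $k$-bit secret. Finally, we exhibit a refinement law that holds for all finite channels and fails by a wide margin for continuous ones.
\end{abstract}

\section{Introduction}

\emph{Quantitative Information Flow} (QIF) represents a system by a channel from secrets to observations, and measures how much the observations help an adversary. The channel of a realistic system is usually too large to write down. Am\'erico, Alvim and McIver~\cite{AAM} therefore proposed to describe it by a term, in which smaller channels are combined by parallel composition, visible choice, hidden choice and cascading. They proved refinement laws and vulnerability bounds that hold whatever the components are, and used them to analyze the Crowds protocol.

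This raises the question of how far the method can go. Ideally, a fixed stock of rules would yield every true law. Failing that, one would settle for approximate guarantees: whenever an implementation $t$ is at least as secure as a specification $s$, the rules should show that $t$ is not \emph{much} less secure than $s$.

The difficulty is hidden choice. Consider a system that tosses a private coin and, depending on the result, publishes either a secret bit or its negation. Each branch reveals the secret, yet the system reveals nothing. A proof that a term $s$ is at least as leaky as $t$ must account for all such cancellations in $s$. A crude way of doing so is to let the adversary guess the hidden coins~\cite[Theorem~3]{AAM}, at the cost of a factor $2$ for each coin.

In this paper we show that everything other than hidden choice can be analyzed exactly, and that the worst-case error of the crude treatment of hidden choice cannot be reduced by any algorithm. Our terms have unspecified finite components, and may copy and discard values. A \emph{law} is a refinement that holds for all such components and all finite secret sets. Our contributions are these.

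\begin{itemize}
\item We give four rules that derive all laws between choice-free terms, even when components occur repeatedly (Theorem~\ref{thm:complete}). Up to closure, these laws and the range $[0,1]$ are the only constraints on the $g$-vulnerabilities of such terms (Theorem~\ref{thm:region}).

\item For $s$ without hidden choice and arbitrary $t$, we compute the best constant $c$ for which $\V{t}\leq\V{s}+c$ always holds (Theorem~\ref{thm:gap}).

\item Our main result (Theorem~\ref{thm:main}) concerns terms $s$ with at most $k$ hidden choices. An algorithm can separate the laws $s\refines t$ from the pairs that violate $\V{t}\leq\V{s}+c$ if, and only if, $c\geq 1-2^{-k}$. In the violating instances of our reduction, $s$ reveals almost nothing about a $k$-bit secret, while $t$ almost always reveals all of it. So, if $k$ is unrestricted, no sound and effective proof system certifies every law even to within $c=0.99$.

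\item We give an explicit law that fails, again almost maximally, when the components may use a continuous alphabet (Corollary~\ref{cor:cont}).
\end{itemize}

All proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:terms} defines terms and their networks, and Section~\ref{sec:algebra} presents the calculus. Section~\ref{sec:leakage} contains the results on leakage, and Section~\ref{sec:case} applies them to continuous channels. Sections~\ref{sec:related} and~\ref{sec:conc} cover earlier work and remaining questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Channels and vulnerability.}
A \emph{channel} $C$ from $\calx$ to $\caly$ is a row-stochastic matrix. Outside Section~\ref{sec:case}, all alphabets are finite and nonempty. Given a prior $\pi$ on $\calx$, a finite set $\mathcal{A}$ of actions and a gain function $g:\mathcal{A}\times\calx\to[0,1]$, the \emph{posterior $g$-vulnerability}~\cite{ACPS} is
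\[
\V{C}=\sum_{y\in\caly}\max_{\alpha\in\mathcal{A}}\sum_{x\in\calx}\pi(x)C(x,y)g(\alpha,x).
\]
\emph{Bayes vulnerability}, the best probability of guessing the secret, is the case in which $\mathcal{A}=\calx$ and $g$ is the identity matrix.

\paragraph{Refinement and operators.}
The \emph{cascade} $CD$ is the matrix product. We write $C\refines C'$, and say that $C'$ \emph{refines} $C$, if $CD=C'$ for some channel $D$. This holds if, and only if, $\V{C}\geq\V{C'}$ for all $\pi$ and $g$~\cite{Blackwell,MMSEM}. Channels that refine each other are \emph{equivalent}.

Let $C_1,C_2$ have the same input set. Their \emph{parallel composition} $C_1\parallel C_2$ runs both independently on the input and returns both outputs. The \emph{hidden choice} $C_1\hch{p}C_2$ runs $C_1$ with probability $p$ and $C_2$ otherwise, and returns the output obtained. The \emph{visible choice} $C_1\vch{p}C_2$ also returns a tag saying which one ran. We use three facts from~\cite{AAM}: $\parallel$ distributes over visible choice (Proposition~6 there), $\parallel$ preserves refinement (Proposition~7), and $V_g$ is linear with respect to visible choice (Theorem~2).

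\paragraph{Statistical distance.}
For distributions $\rho,\rho'$, let
\[
d(\rho,\rho')=\tfrac12\textstyle\sum_y|\rho(y)-\rho'(y)|=1-\sum_y\min(\rho(y),\rho'(y)).
\]
This metric is jointly convex, is subadditive on product distributions, and is not increased by a channel. It bounds the difference between the means of any $[0,1]$-valued function. If two joint distributions have the same first marginal, their distance is the mean distance between their conditionals.

\paragraph{Finite quotients.}
We present a group $\Gamma$ by a finite alphabet $\Sigma$, closed under formal inverses, and a finite set of \emph{relators}. These are words declared equal to $1$, and include $aa^{-1}$ for every $a\in\Sigma$. A word \emph{survives} if its image in some finite quotient of $\Gamma$ is not $1$. \emph{Slobodskoi's theorem}~\cite{Slob}, in the form of~\cite[Theorem~2.1]{BW}, states that there is a finitely presented group whose set of surviving words is recursively enumerable but not decidable.

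\section{Terms for channel composition}\label{sec:terms}

\subsection{Terms and laws}

A \emph{sort} is a name for an alphabet, and a \emph{type} is a finite, possibly empty, list of sorts. The secret has a distinguished sort $X$. A \emph{component} is a symbol with an input type and an output sort. A \emph{wiring} is a map $(u_1,\dots,u_n)\mapsto(u_{i_1},\dots,u_{i_r})$, which can copy, reorder and discard values. The identity channel and the channel with a single output are wirings.

\begin{definition}[Terms]
\emph{Blocks} are built from components and wirings by well-typed cascading, parallel composition, and hidden choice between blocks with the same input and output types. \emph{Terms} are built from blocks with input type $X$ by parallel composition, visible choice and hidden choice. All choice probabilities are rational.
\end{definition}

Separate post-processing of the branches of a visible choice needs no further syntax, since it can be moved inside the choice~\cite[Proposition~8]{AAM}. Any straight-line program of component calls can be written as a block, by carrying earlier values along in parallel with each new call.

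An \emph{interpretation} assigns a finite set to each sort, including $X$, and a channel to each component. Each term then denotes a channel. Different occurrences of a component use the same matrix and independent randomness. We regard elements of sorts as atoms, so an output is a nested tuple of such values and of tags.

\begin{definition}[Laws and gaps]
We call $s\refines t$ a \emph{law} if it holds in every interpretation. The \emph{gap} from $s$ to $t$ is
\[
\Delta(s,t)=\sup\big(\V{t}-\V{s}\big),
\]
where the supremum ranges over all interpretations, priors and gain functions.
\end{definition}

Thus $0\leq\Delta(s,t)\leq 1$, and $\Delta(s,t)=0$ exactly when $s\refines t$ is a law.

\subsection{Networks and branches}

\begin{definition}[Networks]
A \emph{network} $N$ is a finite directed acyclic graph with a parentless \emph{root} of sort $X$ and a set $O_N$ of \emph{observed} nodes. Every other node is a \emph{gate}, which carries a component and an ordered list of parents of the appropriate sorts.
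\end{definition}

Under an interpretation a network is a channel: the root holds the secret, each gate applies its component to the values of its parents, and the values on $O_N$ are output. We identify isomorphic networks. A choice-free term is equivalent to a network with one gate for each occurrence of a component.

Resolving all choices in a term $s$ independently, with their stated probabilities, gives a random choice-free term. We call its network a \emph{branch} of $s$, and write $P_s$ for the distribution of the branch. Given an interpretation, $\pi$ and $g$, put
\[
\widehat V(s)=\sum_N P_s(N)\,\V{N}.
\]
The following is the many-coin form of~\cite[Theorems~2 and~3]{AAM}.

\begin{proposition}[Guessing the coins]\label{prop:coins}
If $s$ contains at most $k$ hidden choices, then $2^{-k}\,\widehat V(s)\leq\V{s}\leq\widehat V(s)$.
\end{proposition}

\section{Algebraic properties of networks}\label{sec:algebra}

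The \emph{family} of a gate consists of the gate and its parents. The \emph{moral graph} of a network joins two nodes whenever they lie in a common family. We write $N\vdash M$ if $M$ can be obtained from $N$ by finitely many of the following steps.

\begin{description}
\item[Forget.] Make an observed node unobserved.
\item[Prune.] Delete or add an unobserved gate that has no children.
\item[Apply.] Add an observed gate all of whose parents are observed.
\item[Disclose.] Make observed every node that cannot be reached from the root by a path of unobserved nodes in the moral graph.
\end{description}

The first three rules describe what an adversary can do by running components himself. The fourth lets him sample internal values from their conditional distribution. For example, suppose a system draws $u$ from an input-free component, computes $v=f(u)$, and publishes $v$ and $h(x,v)$, where $x$ is the secret. By Disclose, publishing $u$ as well leaks nothing more.

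\begin{theorem}[Completeness]\label{thm:complete}
For networks $N$ and $M$, the refinement $N\refines M$ is a law if, and only if, $N\vdash M$. Deciding this relation is NP-complete.
\end{theorem}

\section{Information leakage of terms}\label{sec:leakage}

\subsection{The problem of compositional vulnerability}

In~\cite{AAM} this problem is posed for one operator at a time. We pose it for arbitrary terms.

\medskip\noindent
\textbf{The problem of compositional vulnerability:}
\emph{Which relations among the $g$-vulnerabilities of given terms hold for all interpretations, priors and gain functions?}
\medskip

Without hidden choice, the vulnerability of a term is the average of those of its branches. The next theorem therefore settles that case.

\begin{theorem}[The vulnerability region]\label{thm:region}
Let $N_1,\dots,N_n$ be networks. The closure of the set of vectors $(\V{N_i})_{i\leq n}$, over all interpretations, priors and gain functions, is the polytope
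\[
\{v\in[0,1]^n : v_i\geq v_j\text{ whenever }N_i\vdash N_j\}.
\]
\end{theorem}

Within a finite set of networks, call a subset $F$ \emph{closed} if $N\vdash M$ and $M\in F$ imply $N\in F$. For terms $s,t$, define
\[
\Delta^*(s,t)=\max_F\big(P_t(F)-P_s(F)\big),
\]
where $F$ ranges over the closed subsets of the set of all branches of $s$ and $t$. This number is rational, and is computable by Theorem~\ref{thm:complete}.

\begin{theorem}[Upper and lower bounds for the gap]\label{thm:gap}
If $s$ contains at most $k$ hidden choices and $t$ is any term, then
\[
\Delta^*(s,t)\;\leq\;\Delta(s,t)\;\leq\;1-2^{-k}+2^{-k}\Delta^*(s,t).
\]
In particular, if $s$ has no hidden choice, then $\Delta(s,t)=\Delta^*(s,t)$. In that case $s\refines t$ is a law if, and only if, $P_s$ and $P_t$ have a coupling supported on pairs $(N,M)$ with $N\vdash M$.
\end{theorem}

\begin{example}
Let $s=C_1\vch{p}(C_2\parallel C_3)$ and $t=(C_1\vch{p}C_2)\parallel(C_1\vch{p}C_3)$. In general neither refines the other~\cite[Appendix~B]{AAM}. Their branches are multisets of components, and $N\vdash M$ means that $N$ contains $M$. For $\Delta^*(s,t)$, an optimal $F$ consists of the three branches of $t$ that use $C_1$. For $\Delta^*(t,s)$, it consists of $C_2\parallel C_3$ alone. So distributivity fails by exactly $\Delta(s,t)=p(2-p)$ and $\Delta(t,s)=p(1-p)$.\qed
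\end{example}

\subsection{The problem of approximate certification}

\noindent
\textbf{The problem of approximate certification, with tolerance $c$:}
\emph{Given terms $s$ and $t$, accept if $s\refines t$ is a law, and reject if $\Delta(s,t)>c$. Nothing is required in the remaining cases.}
\medskip

By Theorem~\ref{thm:gap}, testing whether $\Delta^*(s,t)=0$ solves this problem with tolerance $1-2^{-k}$. Our main result is that no algorithm achieves a smaller tolerance.

\begin{theorem}[The computability threshold]\label{thm:main}
Let $k\geq0$ be an integer and $c\in[0,1)$.
\begin{enumerate}
\item Approximate certification with tolerance $c$, for terms $s$ with at most $k$ hidden choices, has an algorithm if, and only if, $c\geq1-2^{-k}$.
\item Let $c<1-2^{-k}$, and let $\mathcal{P}$ be a recursively enumerable set of pairs of terms. Suppose that every $(s,t)\in\mathcal{P}$ satisfies $\V{t}\leq\V{s}+c$ for Bayes vulnerability and the uniform prior, in every interpretation with secret set $\{0,1\}^k$. Then $\mathcal{P}$ omits a pair $(s,t)$ such that $s\refines t$ is a law and $s$ has $k$ hidden choices.
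\end{enumerate}
\end{theorem}

The second part applies to the bounds derivable in any sound proof system whose proofs can be checked mechanically. Both impossibility statements come from the following reduction.

\begin{theorem}[Encoding a word]\label{thm:reduction}
Given a finite presentation of a group, a word $w$, an integer $k\geq1$ and a rational $\eps\in(0,1/4]$, one can compute terms $s_w$ and $t_w$, with $k$ and $3k$ hidden choices respectively, such that the following hold.
\begin{enumerate}
\item If $w$ does not survive, then $s_w\refines t_w$ is a law.
\item If $w$ survives, there is an interpretation with secret set $\{0,1\}^k$ in which $s_w$ is equivalent to the channel that reveals each bit independently with probability $\eps$ and erases it otherwise. In the same interpretation, the whole secret can be recovered from the output of $t_w$ with probability at least $1-2k\eps$, whatever its value.
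\end{enumerate}
\end{theorem}

We now describe these terms. Take a sort $U$, an input-free component $\mu$ with output $U$, a component $m$ from $(U,U)$ to $U$, and a component $a$ from $U$ to $U$ for each $a\in\Sigma$. A word denotes the cascade of its letters. The intended reading is that $U$ is an abelian group, $\mu$ is uniform, $m$ is addition, and the letters are automorphisms. An arbitrary interpretation need not be anything of the kind, so we test it.

A \emph{test} is a pair of choice-free blocks with no input and the same output type. Its \emph{error} is the statistical distance between its two sides. In the table below, $u,u_1,u_2,v,v'$ are independent draws from $\mu$, and
\[
u'=m(u,v),\qquad v''=m(v,v'),\qquad u^a=a(u),\qquad v^a=a(v)
\]
are each computed once. Every application written in the table is a further, independent call. There are tests T3 and T4 for each letter $a$, and a test T5 for each relator $r$.
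\[
\begin{array}{l|l|l}
 & \text{left side} & \text{right side}\\ \hline
\text{T1} & (u,\ m(u,v)) & (u,\ v)\\
\text{T2} & (u,v,v',u',v'',\ m(u',v')) & (u,v,v',u',v'',\ m(u,v''))\\
\text{T3} & a(v) & v\\
\text{T4} & (u,v,u^a,v^a,\ a(m(u,v))) & (u,v,u^a,v^a,\ m(u^a,v^a))\\
\text{T5} & (u,\ r(u)) & (u,\ u)\\ \hline
\text{Target}\; & (u_1,u_2,\ m(u_1,v),\ m(u_2,v))\; & (u_1,u_2,\ w(m(u_1,v)),\ w(m(u_2,v)))
\end{array}
\]
Let $\ell\geq1$ bound the lengths of $w$ and of the relators. The central step of the proof is the next estimate, which does not depend on the size of $U$.

\begin{proposition}[Stability]\label{prop:stable}
Suppose that $w$ does not survive, and let $\delta>0$. In every interpretation in which all tests T1--T5 have error at most $\delta$, the target has error at most $100\,\ell\sqrt{\delta}$.
\end{proposition}

\begin{proposition}[Exact models]\label{prop:model}
Suppose that $w$ survives, and let $K\geq2$ be an integer. There is an interpretation in which all tests T1--T5 have error $0$, and some event has probability $1$ on the left side of the target and at most $1/K$ on its right side.
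\end{proposition}

Put $\delta=(\eps/(100\ell))^2$ and $J=\lceil 2/(\eps\delta^2)\rceil$. Let $A_0$ be the parallel composition of $J$ copies of the left side of every test T1--T5, and let $A_1$ be built in the same way from the right sides. Let $B_0,B_1$ be the left and right sides of the target, and put
\[
B'_0=B_1\hch{\eps}B_0,\qquad B'_1=B_0\hch{\eps}B_1 .
\]
We give these blocks input type $X$ by first discarding the secret. For $i\leq k$, take new components $h_{i0},h_{i1}$ from $X$ to a new sort $Y$, and define
\begin{align*}
s_i&=(h_{i0}\vch{1/2}h_{i1})\ \vch{\eps}\ \big((h_{i0}\parallel A_0)\hch{1/2}(h_{i1}\parallel A_1)\big),\\
t_i&=(h_{i0}\parallel B'_0)\hch{1/2}(h_{i1}\parallel B'_1).
\end{align*}
Finally, $s_w=s_1\parallel\dots\parallel s_k$ and $t_w=t_1\parallel\dots\parallel t_k$.

Each of $s_i$ and $t_i$ tosses a fair coin $j$ and publishes $h_{ij}(x)$. If one of T1--T5 fails noticeably, $s_i$ gives its coin away. If they all nearly hold and $w$ does not survive, $t_i$ keeps its coin almost secret. In both cases $t_i$ refines $s_i$. An exact model allows the opposite situation, in which only $t_i$ is likely to give its coin away.

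\section{Case study: continuous channels}\label{sec:case}

Finite channels are often used as stand-ins for continuous ones, with the expectation that a fine enough discretization preserves leakage. For compound systems this expectation can be wrong. Consider Higman's group
\[
\Gamma=\langle a_i\ (i\in\Z_4)\mid a_i^{-1}a_{i+1}a_i=a_{i+1}^2\ (i\in\Z_4)\rangle,
\]
which is infinite and has no nontrivial finite quotient~\cite{Higman}. Let $w=a_1$.

\begin{corollary}[A law that fails for continuous channels]\label{cor:cont}
For this group and word, and all $k$ and $\eps$ as in Theorem~\ref{thm:reduction}, $s_w\refines t_w$ holds in every finite interpretation. However, conclusion~2 of that theorem holds in an interpretation in which $U$ is a Cantor space and the components are Markov kernels.
\end{corollary}

Take $k=1$ and a uniform secret bit. In the continuous interpretation, the Bayes vulnerability of $s_w$ is $(1+\eps)/2$ and that of $t_w$ is at least $1-2\eps$. In a finite interpretation the second never exceeds the first. Hence every replacement of the components by finite channels, however large, gets one of the two numbers wrong by at least $(1-5\eps)/4$.

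\section{Related work}\label{sec:related}

The algebra and the problem of compositional vulnerability are due to Am\'erico, Alvim and McIver~\cite{AAM}. Alvim et al.~\cite{ACKP} studied the two choice operators in leakage games. Espinoza and Smith~\cite{ES} and Kawamoto et al.~\cite{KCP} bounded the leakage of particular compositions. These works establish sound laws and bounds, whereas we determine which bounds can be established at all. Bonchi and Cioffo~\cite{BC} give a complete calculus for equality of probabilistic Boolean diagrams, whose generators have a fixed meaning.

The rule Disclose is an instance of the moral-graph criterion for conditional independence~\cite{LDLL}. Lemma~\ref{lem:pad} is a variant of the parity construction by which Geiger and Pearl~\cite{GP} proved $d$-separation complete. Fritz and Klingler~\cite{FK} extended $d$-separation to string diagrams. Theorem~\ref{thm:complete} compares two different networks that share components. For that we combine the parity construction with a Herbrand-style interpretation, in which each value records how it was produced.

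Li~\cite{Li} proved conditional independence implication undecidable by encoding a word problem in the endomorphisms of a finite abelian group. Our exact models use the same idea. His constraints are exact. Yashfe~\cite{Yashfe} treats entropy constraints whose error tends to zero. Neither statement provides a tolerance that is known in advance, which is what Proposition~\ref{prop:stable} supplies. Its proof is inspired by the self-correction argument of Blum, Luby and Rubinfeld~\cite{BLR}, although here no group is given and all operations may be randomized.

Undecidability with a gap, and its link to the failure of finite approximation, are known for entangled games~\cite{MIP} and for tests on permutations~\cite{BCLV,BCV}. Corollary~\ref{cor:cont} follows that pattern. Recent preprints also prove uncomputability of communication capacities~\cite{QCap,GCap}. Our proof uses none of these results. Its only source of undecidability is Slobodskoi's theorem.

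\section{Conclusions and future work}\label{sec:conc}

When the specification has no hidden choice, the best additive comparison valid for all components can be computed from four rules. With $k$ hidden choices, the least tolerance with which an algorithm can certify all laws is exactly $1-2^{-k}$. A method that guarantees more must restrict the terms or use knowledge of the components.

Two limits of these results should be kept in mind. The completeness and tightness statements in Theorems~\ref{thm:complete}--\ref{thm:gap} let the secret set vary, and the interpretations that witness them are very large. The reduction relies on cascading, wirings and an input-free component, and says nothing about the fragment without them. It would be useful to identify classes of protocols with hidden choice whose gaps can be approximated, and to find the complexity of computing $\Delta^*$.

\appendix
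\section{Proofs of technical results}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:terms}}

\begin{proof}[of Proposition~\ref{prop:coins}]
Let $\sigma$ range over the at most $2^k$ ways of resolving the hidden choices of $s$. Write $p_\sigma$ for the probability of $\sigma$ and $s_\sigma$ for the resulting term. Every operator is affine in each argument, so $s=\sum_\sigma p_\sigma s_\sigma$ as matrices, after padding with zero columns. The contribution of a column to $V_g$ is a monotone, positively homogeneous and subadditive function of that column. Therefore
\[
\max_\sigma p_\sigma\V{s_\sigma}\leq\V{s}\leq\sum_\sigma p_\sigma\V{s_\sigma}.
\]
Distributing $\parallel$ over visible choice and using linearity gives $\V{s_\sigma}=\widehat V(s_\sigma)$. So the sum equals $\widehat V(s)$, and its largest summand is at least $2^{-k}\widehat V(s)$.\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:algebra}}

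A set of nodes is \emph{ancestral} if it contains the root and the parents of all its gates. A network is \emph{pruned} if every gate is observed or has an observed descendant. The rule Prune turns any network into a pruned one and back, without changing its channel.

A set $O$ of nodes \emph{screens} a set $O'$ if $O$ meets every path from the root to $O'$, endpoints included, in the moral graph of the smallest ancestral set containing $O'$. Isomorphisms below preserve the root, the components and the parent lists, but need not preserve observed nodes. For pruned $M$, a \emph{match of $M$ in $N$} is an isomorphism $e$ from an ancestral subgraph of $M$ onto an ancestral subgraph of $N$, such that $e^{-1}(O_N)$ screens $O_M$ in $M$.

\begin{lemma}\label{lem:sound}
If $N\vdash M$, then $N\refines M$ is a law.
\end{lemma}
\begin{proof}
Forget and Apply are post-processings, and Prune does not change the channel. For Disclose, let $S$ be the set of nodes reachable from the root by paths of unobserved nodes; it is empty if the root is observed. Let $H$ consist of the other unobserved nodes. The root is not in $H$, and no family meets both $S$ and $H$.

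Hence, on input $x$, the probability of values $o,\sigma,h$ on $O_N,S,H$ has the form $\varphi(o,h)\psi_x(o,\sigma)$, where $\varphi$ is the product of the factors of the gates whose families meet $H$. Given $o$, sample $h$ with probability proportional to $\varphi(o,h)$, or arbitrarily if these numbers all vanish. This post-processing does not depend on $x$ and produces the required channel.\qed
\end{proof}

\begin{lemma}\label{lem:match}
If a pruned network $M$ has a match in $N$, then $N\vdash M$.
\end{lemma}
\begin{proof}
Let $e$ be the match, $A$ its domain, and $B=e^{-1}(O_N)$. Let $S$ be the set of nodes reachable from the root, in the moral graph of $M$, by paths avoiding $B$. By assumption $S\cap O_M=\emptyset$.

Let $v$ be a gate outside $A$. There is a directed path from $v$ to $O_M$, possibly of length zero. It stays outside the ancestral set $A$, and so avoids $B$. Consequently neither $v$ nor any of its parents lies in $S$.

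Starting from $N$, forget and prune all gates outside $e(A)$. What remains is the restriction of $M$ to $A$, with observed set $B$. Its moral graph is a subgraph of that of $M$, so after Disclose all of $A\setminus S$ is observed. By the previous paragraph, Apply can now add the gates of $M$ outside $A$ in topological order. All of $O_M$ is then observed, and Forget finishes the derivation.\qed
\end{proof}

\begin{lemma}\label{lem:pad}
Consider a finite directed acyclic graph with a parentless root, and sets $O,O'$ such that $O$ does not screen $O'$. Let the root hold a uniform $\beta\in\Z_R$. One can give every other node a channel from its parents' data to its own, so that $\beta$ is a function of the data on $O'$ and is independent of the data on $O$.
\end{lemma}
\begin{proof}
Take a simple path $v_0,\dots,v_q$ from the root to $O'$ that avoids $O$, in the moral graph used in the definition of screening. For each $i\geq1$, choose a gate $c_i$ whose family contains $v_{i-1}$ and $v_i$, and which is in $O'$ or has a descendant there.

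Put $\xi_0=\beta$. For $i\geq1$, the node $v_i$ draws and stores a fresh uniform $\xi_i\in\Z_R$. The node $c_i$ computes and stores the difference $\xi_i-\xi_{i-1}$. Every node also stores all the differences held by its parents. Nothing else is stored.

The data on $O'$ include $\xi_q$ and all the differences, so they determine $\beta$. The data on $O$ consist of differences only, and the vector of differences is uniform whatever the value of $\beta$.\qed
\end{proof}

\begin{lemma}\label{lem:universal}
Let $\caln$ be a finite set of pruned networks and $\eps>0$. There are an interpretation, a prior $\pi$, and a gain function $g_F$ for each $F\subseteq\caln$, with the following properties.
\begin{enumerate}
\item A single strategy, which depends only on the set of observed values, has expected $g_F$-gain at least $1-\eps$ against every $N\in F$.
\item If $N\in\caln$ and no member of $F$ has a match in $N$, then $V_{g_F}[\pi\,\rangle\,N]\leq\eps$.
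\end{enumerate}
\end{lemma}
\begin{proof}
$\bullet$ (Labels) Let $n$ bound the number of gates of each network in $\caln$, and take an integer $R\geq(n^2+1)/\eps$. Let $\call_0=\{*\}$. Obtain $\call_{i+1}$ from $\call_i$ by adding all tuples $(f,\lambda_1,\dots,\lambda_j,r)$, where $f$ is a $j$-ary component occurring in $\caln$, $\lambda_1,\dots,\lambda_j\in\call_i$, and $r\in\Z_R$. Regard $\call=\call_n$ as a graph with root $*$, in which such a tuple is a gate with component $f$ and parents $\lambda_1,\dots,\lambda_j$. Sorts are ignored here.

For every pair $c=(O,O')$ of subsets of $\call$ such that $O$ does not screen $O'$, take the scheme of Lemma~\ref{lem:pad}, with its own secret $\beta_c$. Run all these schemes independently side by side. The root now holds $\beta=(\beta_c)_c$, and every other label has a channel from its parents' data to its own.

$\bullet$ (The interpretation) Every sort denotes the set consisting of a value $\bot$ and all pairs $(\lambda,\theta)$, where $\theta$ is in the data alphabet of $\lambda\in\call$. On inputs $(\lambda_1,\theta_1),\dots,(\lambda_j,\theta_j)$, a component $f$ draws a uniform \emph{nonce} $r\in\Z_R$ and forms $\lambda=(f,\lambda_1,\dots,\lambda_j,r)$. If $\lambda\in\call$, it draws $\theta$ from the channel of $\lambda$, reading the first occurrence of any repeated parent, and returns $(\lambda,\theta)$. In all other cases it returns $\bot$. The prior is uniform on the pairs $(*,\beta)$.

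In a run of $N\in\caln$, the nonces are independent of $\beta$, and are distinct with probability at least $1-n^2/R$. Fix distinct nonces. The labels then define an isomorphism $e_N$ of $N$ onto an ancestral subgraph of $\call$, and the data have the same joint distribution as on that subgraph.

$\bullet$ (The gain) An action is a set $O'\subseteq\call$ together with a guess $\gamma$ for $\beta$. At the secret $(*,\beta)$, it has $g_F$-gain $1$ if both of the following hold:
\begin{itemize}
\item $O'=e(O_M)$ for some $M\in F$ and some isomorphism $e$ of $M$ onto an ancestral subgraph of $\call$;
\item $\gamma_c=\beta_c$ for every pair $c$ whose second entry is $O'$.
\end{itemize}
All other gains are $0$.

$\bullet$ (Property 1) The adversary takes $O'$ to be the set of labels he sees, and computes the required $\beta_c$ from the data on $O'$. If $N\in F$, he wins whenever the nonces are distinct.

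$\bullet$ (Property 2) Give the adversary all the nonces, which can only help him. Suppose they are distinct, and let $O=e_N(O_N)$. An action that can win has $O'=e(O_M)$ as above. The map $e_N^{-1}\circ e$, defined on the preimage of $e(M)\cap e_N(N)$, is an isomorphism between ancestral subgraphs of $M$ and $N$. It is not a match, so $e^{-1}(O)$ does not screen $O_M$.

As $M$ is pruned, $e(M)$ is the smallest ancestral set containing $O'$. Thus $O$ does not screen $O'$ in $\call$. For $c=(O,O')$, the value $\beta_c$ is uniform and independent of everything the adversary sees. So, given his view, each action wins with probability at most $1/R$. In total $V_{g_F}[\pi\,\rangle\,N]\leq n^2/R+1/R\leq\eps$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}]
We may assume that $N$ and $M$ are pruned. Lemma~\ref{lem:sound} gives soundness. If $N\refines M$ is a law, then Lemma~\ref{lem:universal}, with $\caln=\{N,M\}$, $F=\{M\}$ and $\eps=1/3$, shows that $M$ has a match in $N$. Lemma~\ref{lem:match} then gives $N\vdash M$.

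So $N\vdash M$ is equivalent to the existence of a match, which can be guessed and checked in polynomial time. For hardness, associate with a loopless directed graph $G$ a network $N_G$ with unobserved root $x$. It has an observed input-free gate $u_i=f()$ for each vertex $i$, and an observed gate $h(x,u_i,u_j)$ for each arc $(i,j)$. Every $h$-gate is adjacent to the root, so a match must be defined on all of them. If $H$ has no isolated vertex, $N_H$ therefore has a match in $N_G$ exactly when $H$ is isomorphic to a subgraph of $G$. This is NP-hard to decide.\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:leakage}}

In the next two proofs we take all networks to be pruned. If $F$ is closed in $\caln$, then Lemmas~\ref{lem:match} and~\ref{lem:universal} give
\begin{equation}\label{eq:indicator}
\big|V_{g_F}[\pi\,\rangle\,N]-\mathbf{1}_F(N)\big|\leq\eps\qquad\text{for all }N\in\caln .
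\end{equation}

\begin{proof}[of Theorem~\ref{thm:region}]
By Lemma~\ref{lem:sound}, every vector of vulnerabilities lies in the polytope. Conversely, let $v$ lie in the polytope. Each set $F_\theta=\{N_i:v_i>\theta\}$ is closed, and $v=\int_0^1\mathbf{1}_{F_\theta}\,\mathrm{d}\theta$. So $v$ is a convex combination $\sum_F\kappa_F\mathbf{1}_F$ of indicators of closed sets.

Let an action of $g$ be a tuple $(\alpha_F)_F$ of actions of the $g_F$, with gain $\sum_F\kappa_F\,g_F(\alpha_F,x)$. The entries of the tuple can be optimized separately, so $V_g=\sum_F\kappa_FV_{g_F}$. By~\eqref{eq:indicator}, $|\V{N_i}-v_i|\leq\eps$ for all $i$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
Let $\caln$ be the set of branches of $s$ and $t$.

$\bullet$ (Upper bound) As just seen, the vector $(\V{N})_{N\in\caln}$ is a convex combination of indicators of closed sets. Hence $\widehat V(t)-\widehat V(s)\leq\Delta^*(s,t)$, and
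\begin{align*}
\V{t}-\V{s}&\leq\widehat V(t)-2^{-k}\widehat V(s) &&\text{(Proposition~\ref{prop:coins})}\\
&=(1-2^{-k})\widehat V(t)+2^{-k}\big(\widehat V(t)-\widehat V(s)\big)\\
&\leq1-2^{-k}+2^{-k}\Delta^*(s,t) &&(\widehat V(t)\leq1).
\end{align*}

$\bullet$ (Lower bound) Let $F$ attain $\Delta^*(s,t)$, and use Lemma~\ref{lem:universal} with $g=g_F$. By~\eqref{eq:indicator}, $\V{s}\leq\widehat V(s)\leq P_s(F)+\eps$. The strategy in that lemma does not need to know which branch was run, so $\V{t}\geq(1-\eps)P_t(F)$. Now let $\eps\to0$.

$\bullet$ (Couplings) For a preorder $\vdash$ on a finite set, Strassen's theorem~\cite{Strassen} says that $P_s$ and $P_t$ have a coupling supported on $\vdash$ exactly when $P_t(F)\leq P_s(F)$ for every closed $F$. This is the condition $\Delta^*(s,t)=0$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:stable}]
Put $\eta=\sqrt\delta$. We may assume $\eta\leq1/(100\ell)$, since otherwise the claim is trivial. In particular $\delta\leq\eta\leq1/100$. We shall build a finite set on which $\Gamma$ acts exactly.

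In this proof $m(u,v)$ and $a(u)$ denote rows of channels, that is, distributions on $U$. Let $e_1(u)$, $e_2(u)$, $e_a(u)$ and $e_r(u)$ be the errors of T1, T2, T4 and T5 when $u\in U$ is fixed instead of being drawn from $\mu$. Explicitly,
\begin{align*}
e_1(u)&=d\big(\E_v\,m(u,v),\ \mu\big), & e_2(u)&=\E\,d\big(m(u',v'),\ m(u,v'')\big),\\
e_r(u)&=\Pr[r(u)\neq u], & e_a(u)&=\E\,d\big(m(u,v)\,a,\ m(u^a,v^a)\big).
\end{align*}
Both sides of these tests output $u$, so each of these functions has $\mu$-mean at most $\delta$. Test T3 says that $d(\mu a,\mu)\leq\delta$.

For $z=(z_1,z_2)\in U^2$, define a distribution on $U^2$ by
\[
\nu_z=\E_{v\sim\mu}\big[m(z_1,v)\otimes m(z_2,v)\big].
\]
In the intended model, $\nu_z$ is uniform on the pairs with difference $z_1-z_2$. For a word $b$, let $\bar b$ be the channel on $U^2$ that applies $b$ independently to each coordinate. It is the cascade of the channels $\bar a$ of its letters. The error of the target is
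\begin{equation}\label{eq:target}
\tau=\E_{z\sim\mu\otimes\mu}\ d(\nu_z,\ \nu_z\bar w).
\end{equation}

$\bullet$ (Step 1: two averaged estimates) For every $z\in U^2$,
\begin{equation}\label{eq:idem}
\E_{y\sim\nu_z}\,d(\nu_y,\nu_z)\leq e_2(z_1)+e_2(z_2)+\delta .
\end{equation}
To see this, generate $y$ by drawing $v\sim\mu$ and then $y_i\sim m(z_i,v)$ independently. With $v'\sim\mu$ and $v''\sim m(v,v')$, put
\[
\rho_v=\E_{v',v''}\big[m(z_1,v'')\otimes m(z_2,v'')\big].
\]
By convexity and subadditivity,
\[
d(\nu_y,\rho_v)\leq\sum_{i=1,2}\E_{v',v''}\,d\big(m(y_i,v'),\ m(z_i,v'')\big),
\]
and the mean of the right side over $v$ and $y$ is $e_2(z_1)+e_2(z_2)$. Given $v$, the law of $v''$ is at distance $e_1(v)$ from $\mu$. So $d(\rho_v,\nu_z)\leq e_1(v)$, which has mean at most $\delta$. This proves~\eqref{eq:idem}.

Next, for every $y\in U^2$ and every letter $a$, with $y^a\sim\bar a(y)$,
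\begin{equation}\label{eq:equi}
\E_{y^a}\,d(\nu_y\bar a,\ \nu_{y^a})\leq e_a(y_1)+e_a(y_2)+\delta .
\end{equation}
Indeed, with $v\sim\mu$ and $v^a\sim a(v)$, put
\[
\rho=\E_{v,v^a}\big[m(y^a_1,v^a)\otimes m(y^a_2,v^a)\big].
\]
As before,
\[
d(\nu_y\bar a,\rho)\leq\sum_{i=1,2}\E_{v,v^a}\,d\big(m(y_i,v)\,a,\ m(y_i^a,v^a)\big),
\]
and the mean of the right side over $y^a$ is $e_a(y_1)+e_a(y_2)$. Also $d(\rho,\nu_{y^a})\leq d(\mu a,\mu)\leq\delta$. This proves~\eqref{eq:equi}.

$\bullet$ (Step 2: good points) Let
\[
S=\{u\in U: e_1(u)\leq\eta\text{ and }e_2(u)\leq\eta\}.
\]
By Markov's inequality, $\mu(U\setminus S)\leq2\eta$. For \emph{every} $z\in S^2$, both marginals of $\nu_z$ are within $\eta$ of $\mu$. Thus, for every $z\in S^2$ and every $e:U\to[0,1]$ of $\mu$-mean at most $\delta$,
\begin{equation}\label{eq:good}
\E_{y\sim\nu_z}\big[e(y_1)+e(y_2)\big]\leq4\eta
\qquad\text{and}\qquad
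\E_{y\sim\nu_z}\,d(\nu_y,\nu_z)\leq3\eta,
\end{equation}
the second inequality by~\eqref{eq:idem}.

$\bullet$ (Step 3: an equivalence relation) Let $z,z'\in S^2$ and $D=d(\nu_z,\nu_{z'})$. For every $y$ we have $D\leq d(\nu_y,\nu_z)+d(\nu_y,\nu_{z'})$. Sum these inequalities with the weights $\min(\nu_z(y),\nu_{z'}(y))$, whose total is $1-D$. By~\eqref{eq:good} we obtain $D(1-D)\leq6\eta$. Hence
\begin{equation}\label{eq:dichotomy}
d(\nu_z,\nu_{z'})\leq\tfrac12\quad\Longrightarrow\quad d(\nu_z,\nu_{z'})\leq12\eta .
\end{equation}
Write $z\sim z'$ in this case. Since $24\eta\leq1/2$, this is an equivalence relation on $S^2$. Let $\Omega$ be the set of its classes, which is finite because $U$ is.

$\bullet$ (Step 4: letters act on $\Omega$) Fix $z\in S^2$ and a letter $a$. Draw $y$ from $\nu_z$, and then $y^a$ from $\bar a(y)$. By~\eqref{eq:equi} and~\eqref{eq:good},
\[
\E\,d(\nu_z\bar a,\nu_{y^a})\leq\E\,d(\nu_z,\nu_y)+\E\,d(\nu_y\bar a,\nu_{y^a})\leq3\eta+4\eta+\delta\leq8\eta .
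\]
So this distance exceeds $16\eta$ with probability at most $1/2$. Each marginal of $y^a$ is within $\eta+\delta\leq2\eta$ of $\mu$, so $\Pr[y^a\notin S^2]\leq8\eta<1/2$. We can therefore choose $\varphi_a(z)\in S^2$ with
\[
d(\nu_z\bar a,\ \nu_{\varphi_a(z)})\leq16\eta .
\]
If $z\sim z'$, then~\eqref{eq:dichotomy} gives
\[
d(\nu_{\varphi_a(z)},\nu_{\varphi_a(z')})\leq16\eta+12\eta+16\eta\leq\tfrac12 .
\]
So $\varphi_a$ induces a map on $\Omega$. For a word $b$, let $\varphi_b$ apply the maps of its letters from left to right. By induction on the length $|b|$,
\begin{equation}\label{eq:words}
d(\nu_z\bar b,\ \nu_{\varphi_b(z)})\leq16\,|b|\,\eta\qquad\text{for all }z\in S^2 .
\end{equation}

$\bullet$ (Step 5: relators act trivially) Let $r$ be a relator and $z\in S^2$. The channel $\bar r$ changes a pair $y$ with probability at most $e_r(y_1)+e_r(y_2)$, so $d(\nu_z,\nu_z\bar r)\leq4\eta$ by~\eqref{eq:good}. Together with~\eqref{eq:words}, this gives
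\[
d(\nu_z,\nu_{\varphi_r(z)})\leq(16\ell+4)\eta\leq\tfrac12 .
\]
Thus every relator induces the identity on $\Omega$. The relators include the words $aa^{-1}$, so we have an action of $\Gamma$ by permutations of the finite set $\Omega$.

$\bullet$ (Step 6: conclusion) This action factors through a finite quotient of $\Gamma$, so $w$ acts trivially. Hence $\varphi_w(z)\sim z$ for all $z\in S^2$. By~\eqref{eq:dichotomy} and~\eqref{eq:words}, $d(\nu_z,\nu_z\bar w)\leq(16\ell+12)\eta$ on $S^2$. The complement of $S^2$ has $\mu\otimes\mu$-measure at most $4\eta$. So~\eqref{eq:target} gives $\tau\leq(16\ell+16)\eta\leq100\,\ell\eta$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:model}]
Let $Q$ be a finite quotient in which $w\neq1$. Take $U=\Z_K^Q$, let $\mu$ be uniform, and let $m$ be addition. Let a letter $a$ send $u$ to the function $q\mapsto u(qa^{-1})$. The cascade of a word $b$ then sends $u$ to $q\mapsto u(qb^{-1})$.

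T1 has error $0$ because $u+v$ is uniform for every $u$, and T2 because addition is associative. T3 and T4 have error $0$ because letters permute coordinates, and T5 because relators are trivial in $Q$.

For an output $(u_1,u_2,y_1,y_2)$ of the target, consider the event $y_1-y_2=u_1-u_2$. It always holds on the left side. On the right side it says that $w$ fixes the uniform vector $u_1-u_2$. This forces the coordinates of that vector at the distinct elements $1$ and $w$ of $Q$ to agree, which has probability $1/K$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:reduction}]
The construction is effective. Each $s_i$ contains one hidden choice, and each $t_i$ contains three.

Fix an interpretation. Let $A$, $B$ and $B'$ be the channels with input $j\in\{0,1\}$ and rows $A_j$, $B_j$ and $B'_j$. Let $I$ be the identity on $\{0,1\}$, and let $F_\eps$ flip a bit with probability $\eps$, so that $B'=F_\eps B$. Put $A'=I\vch{\eps}A$.

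Up to the names of outputs, $s_i$ draws a uniform $j$, and returns a sample of $h_{ij}(x)$ together with an independent sample of row $j$ of $A'$. The term $t_i$ does the same with $B'$. So a post-processing from $A'$ to $B'$, applied to the second part of the output, turns $s_i$ into $t_i$.

$\bullet$ ($w$ does not survive) Since $\parallel$ preserves refinement, it suffices to show $A'\refines B'$.

\emph{Case 1: all tests T1--T5 have error at most $\delta$.} By Proposition~\ref{prop:stable}, $d(B'_0,B'_1)\leq d(B_0,B_1)\leq\eps$. So the pointwise minimum of $B'_0$ and $B'_1$ has mass at least $1-\eps$. If $\rho$ is its normalization, we can write $B'_j=(1-\eps)\rho+\eps\rho_j$ for some distributions $\rho_0,\rho_1$. Post-process $A'$ by sampling from $\rho_j$ when the branch $I$ returns $j$, and from $\rho$ otherwise. The result is $B'$.

\emph{Case 2: one of these tests has error greater than $\delta$.} Some event has probabilities on its two sides that differ by more than $\delta$. From the output of $A$, guess $j$ by comparing the frequency of this event, among the $J$ copies of the test, with the midpoint of the two probabilities. By Hoeffding's inequality, the probability $\alpha_j$ of a wrong guess on input $j$ satisfies
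\[
\alpha_j\leq\exp(-J\delta^2/2)\leq\exp(-1/\eps)\leq\eps .
\]
Let $\kappa=(1-2\eps)/(1-\alpha_0-\alpha_1)\in(0,1]$. Produce a bit that equals $1$ with probability $\eps-\kappa\alpha_0$ if the guess is $0$, and with probability $1-\eps+\kappa\alpha_1$ if the guess is $1$. These two numbers lie in $[0,1]$ and differ by $\kappa$. So the bit equals $1$ with probability exactly $\eps$ when $j=0$, and exactly $1-\eps$ when $j=1$. Thus $A\refines F_\eps$. Also $A'\refines A$, by running $A$ on $j$ whenever $j$ is revealed. Altogether,
\[
A'\refines A\refines F_\eps\refines F_\eps B=B'.
\]

$\bullet$ ($w$ survives) Use Proposition~\ref{prop:model} with $K\geq1/\eps$. Interpret $X$ as $\{0,1\}^k$ and $Y$ as $\{0,1\}$, and let $h_{ij}(x)=x_i+j \bmod 2$.

Here $A_0=A_1$. So the second branch of $s_i$ returns a uniform bit and independent noise, while its first branch, taken with probability $\eps$, reveals exactly $x_i$. This gives the description of $s_w$.

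In $t_i$, guess $j=0$ if the event of Proposition~\ref{prop:model} holds, and $j=1$ otherwise. The guess is wrong with probability at most $\eps+1/K\leq2\eps$, and a correct guess yields $x_i$. A union bound over $i$ completes the proof.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
$\bullet$ ($c\geq1-2^{-k}$) Accept exactly when $\Delta^*(s,t)=0$. By the lower bound of Theorem~\ref{thm:gap}, every law is accepted. By its upper bound, every accepted pair has $\Delta(s,t)\leq1-2^{-k}\leq c$.

$\bullet$ ($c<1-2^{-k}$) Here $k\geq1$. Fix a rational $\eps\in(0,1/4]$ with $3k\eps<1-2^{-k}-c$, and apply Theorem~\ref{thm:reduction} to the group of Slobodskoi's theorem. If $w$ does not survive, then $s_w\refines t_w$ is a law. If $w$ survives, take the interpretation in conclusion~2. There $s_w$ erases all bits with probability at least $1-k\eps$. So, for Bayes vulnerability and the uniform prior on $\{0,1\}^k$,
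\[
\V{t_w}-\V{s_w}\geq(1-2k\eps)-(2^{-k}+k\eps)>c .
\]
An algorithm for approximate certification would therefore decide which words survive, which is impossible. This proves part~1.

For part~2, suppose that $\mathcal{P}$ contains all laws whose left side has $k$ hidden choices. Then $(s_w,t_w)\in\mathcal{P}$ exactly when $w$ does not survive. Both the set of surviving words and its complement would be recursively enumerable, so that set would again be decidable.\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:case}}

\begin{proof}[of Corollary~\ref{cor:cont}]
Higman's group has no nontrivial finite quotient, so $w$ does not survive, and $s_w\refines t_w$ is a law by Theorem~\ref{thm:reduction}.

On the other hand $w\neq1$ in $\Gamma$. Otherwise, by the cyclic symmetry of the presentation, all four generators would be trivial. Repeat the construction of Proposition~\ref{prop:model} with $Q=\Gamma$. Now $U=\Z_K^\Gamma$ is a Cantor space, $\mu$ is the product of the uniform measures, and $m$ and the letters are continuous maps. The measure $\mu$ is invariant under translations and under permutations of coordinates, and any two of its coordinates agree with probability $1/K$. These are the only properties of $\mu$ used in that proof. Its conclusion therefore holds, and the last part of the proof of Theorem~\ref{thm:reduction} applies unchanged.\qed
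\end{proof}

\end{document}
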